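# Monotone Variational Objectives for Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte Carlo lower bounds on the log-likelihood of a latent variable model with $T$ steps. The importance weighted bound (IWAE) never decreases with the number of samples $N$, and it is exact when the proposal is the posterior. However, it can require $N$ exponential in $T$. The filtering bound (FIVO, or variational SMC) uses resampling to reduce the gap to $O(T/N)$ on regular models, but it gives up both guarantees. We show that its dependence on $N$ can be arbitrary.

We then show that this trade-off is unnecessary. We construct a particle estimator with at most $3N$ particles whose objective is, on every model, nondecreasing in $N$ and at least as large as the $N$-sample IWAE bound. On regular models its gap is $(T/N)\cdot\min\{N,T\}^{o(1)}$, and no particle filter can improve on the order $T/N$. A simpler estimator, for which we do not claim monotonicity, dominates IWAE and has gap $O(T/N)$. The monotonicity and domination statements hold in the convex order. They rely on a resampling rule under which the particle population always contains an exact i.i.d. sample from the proposal.

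## 1 Introduction

Latent variable models are commonly trained by maximizing $\mathbb E\ln\hat Z$, where $\hat Z$ is a positive unbiased estimator of the likelihood $Z$. By Jensen's inequality this objective is a lower bound on $\ln Z$. The best-known example is the IWAE bound of Burda et al. (2016), in which $\hat Z$ is an average of $N$ independent importance weights. It has two guarantees that hold for every model. It is *monotone*: additional samples never loosen it. It is also *sharp*: it equals $\ln Z$ when the proposal is the posterior.

Independent samples are poorly suited to long sequences. The weight of a path is a product of $T$ factors, so the IWAE gap can remain linear in $T$ until $N$ is exponentially large. For this reason Maddison et al. (2017), Naesseth et al. (2018) and Le et al. (2018) replaced importance sampling by a particle filter, which repeatedly discards light paths and copies heavy ones. Under standard regularity conditions its relative variance is $O(T/N)$ once $N\ge T$ (Cérou et al., 2011), and its gap has the same order (Bérard et al., 2014). The same bounds are now used to evaluate inference in language models (Zhao et al., 2024).

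The price is that a filter acts on intermediate weights, which may be misleading about the final ones. The filtering objective is sharp only under special conditions (Maddison et al., 2017; Le et al., 2018). It follows that a filter with many particles can give a looser bound than a single sample. Later work restores sharpness by learning the exact look-ahead functions of the model (Lawson et al., 2022), but the guarantee depends on that learning problem being solved.

This leaves a basic question, which to our knowledge has remained open since filtering objectives were introduced. *Can a particle objective scale well with $T$, as a filter does, while being monotone and at least as tight as IWAE on every model?*

### 1.1 Our Contribution

We answer this question affirmatively. Our algorithms need only the access that an ordinary particle filter needs: they extend a path, read its weight and copy it. They use no Markov structure and no learned look-ahead, and they do not need to know the horizon or the regularity constant.

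| Estimator | Paths per step | Monotone in $N$ | Always at least IWAE | Gap on regular models |
|---|---|---|---|---|
| IWAE | $N$ | yes | yes | can be $\ge T/15-\ln N$ |
| FIVO | $N$ | no | no | $O(T/N)$ |
| Theorem 3.4 | $\le 9N$ | not claimed | yes | $O(T/N)$ |
| Theorem 4.3 | $\le 3N$ | yes | yes | $(T/N)\min\{N,T\}^{o(1)}$ |

Both new objectives are sharp, since they lie between the IWAE bound and $\ln Z$. The comparisons hold for every convex function of the estimator, so they also apply to the variance and to upper bounds based on $\mathbb E[\hat Z\ln \hat Z]$. The estimator of Theorem 3.4 also has, on every model, a second moment at most $(1-1/N)^{-T}$ times that of the standard filter.

**Technical overview:** We give each particle a *share*, which is the amount of proposal probability that it represents. The particles are divided into families, and the total share of each family is held fixed. Resampling may split a particle, or let two members of one family make a fair bet with their shares. However adaptively these operations are chosen, drawing one member of each family at the end yields independent paths from the proposal. Our estimator is therefore a conditional expectation of the IWAE estimator. We show that these restricted operations still suffice to balance the importance weights.

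Monotonicity needs a second idea, because a larger filter is not a conditional expectation of a smaller one. We regard an entire filter as a single particle and apply the construction recursively, so that each level dominates an average of copies of the level below. Resampling whole filters is noisy, so it must be rare. A potential function charges this noise to the imbalance that triggered it.

**Comparison with existing objectives:** Theorem 5.1 shows that the standard objective fails to be monotone in the strongest sense. For every $K$, each of the $K!$ orderings of its values at $N=1,\dots,K$ occurs for some finite hidden Markov model. Claim 5.2 shows that the rate $T/N$ is optimal among particle filters.

### 1.2 Related Work

The convex order was used to compare pseudo-marginal samplers by Andrieu and Vihola (2016), and to explain and extend the monotonicity of IWAE by Mattei and Frellsen (2022). Tensor Monte Carlo (Aitchison, 2019) averages over all $N^T$ combinations of the samples drawn at each step. With a factorized proposal it is monotone and dominates IWAE. Evaluating it efficiently requires structure such as Markov transitions with computable densities, and then takes $N^2$ evaluations per step. The marginal filter objective of Lai et al. (2022) has similar requirements. Another line of work modifies resampling to make it differentiable (Corenflos et al., 2021; Cumlin and Chatterjee, 2026), which is a separate concern from ours.

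Our construction uses several existing ideas. Splitting and merging particles while conserving total probability is the principle of the *weighted ensemble* method (Huber and Kim, 1996). Zhang et al. (2010) proved that this method is unbiased, and Webber et al. (2020) showed the importance of conservation for long time averages. Our fair bet is a variant of a step of pivotal sampling, or dependent rounding (Deville and Tillé, 1998; Srinivasan, 2001). Gerber et al. (2019) used the negative dependence of such steps for resampling.

Treating filters as particles is the island model of Vergé et al. (2015). Resampling only when the effective sample size is small goes back to Liu and Chen (1995), and Whiteley et al. (2016) related this criterion to stability. The second-moment recursion that we use for the standard filter is from Cérou et al. (2011). What we add is the family constraint and the domination it implies, a resampling rule that respects this constraint with the variance of a filter, and the monotone recursion.

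## 2 Preliminaries

A *sequential model* consists of proposal kernels $q_t(dx_t\mid x_{1:t-1})$ and positive weights $w_t(x_{1:t})$ for $t\in[T]$, with $w_0=1$. We write $q$ for the law of a complete path and assume that $Z:=\mathbb E_q w_T<\infty$. For a latent variable model with observations $y_{1:T}$, one takes $w_t=p(x_{1:t},y_{1:t})/q(x_{1:t})$, and then $Z=p(y_{1:T})$. We define
$$
g_t:=\frac{w_t}{w_{t-1}},\qquad v_t(x_{1:t}):=\mathbb E_q[w_T\mid x_{1:t}],\qquad h_t:=\frac{v_t}{w_t}.
$$
We call $v_t$ the *value* of a path. It is a martingale with $v_0=Z$ and $v_T=w_T$. Our algorithms have no access to it.

### 2.1 Monte Carlo Objectives and the Convex Order

The *gap* of a positive unbiased estimator is $\operatorname{gap}(\hat Z):=\ln Z-\mathbb E\ln\hat Z$.

The estimator $\hat Z_N^{\rm IW}$ is the average of $w_T$ over $N$ independent paths. The standard particle filter keeps $N$ paths. At step $t$ it extends them independently using $q_t$ and records the average of their $g_t$. It then draws $N$ of them with replacement, with probabilities proportional to $g_t$. Its estimator $\hat Z_N^{\rm PF}$ is the product of the recorded averages.

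**Definition 2.1 (Convex order).** For positive integrable random variables, we write $X\preceq Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi:(0,\infty)\to\mathbb R$.

If $X\preceq Y$, then the means agree, and the gap and variance of $X$ are at most those of $Y$. We use three standard consequences of Jensen's inequality and conditioning:

- $\mathbb E[Y\mid\mathcal F]\preceq Y$ for every $\sigma$-algebra $\mathcal F$.
- The average of $b+1$ independent copies of $Y$ is $\preceq$ the average of $b$ copies.
- If $X\preceq Y$, the same holds for their averages over $b$ independent copies.

### 2.2 Regular Models

Our monotonicity and domination results need no assumptions. The rates use the following condition.

**Definition 2.2 (Regular model).** A model is *$\kappa$-regular* if every $g_t$ and every $h_t$ takes values in $[1/\kappa,\kappa]$.

Multiplying each $w_t$ by a constant does not change $\hat Z/Z$ for any estimator in this paper. It therefore suffices that the condition hold after rescaling to $\mathbb E_qw_t=1$. For example, consider a hidden Markov model with the prior as the proposal. If the transition density and the likelihood of each observation vary by a factor of at most $\kappa$, then so do $g_t$ and $h_t$. After rescaling, each has a weighted mean of one, so the model is $\kappa$-regular for every $T$.

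## 3 Conservative Resampling

In this section we identify a class of operations that can only improve on importance sampling, and build a filter from them. The proofs are in Appendix A.

**Definition 3.1 (Population).** A *$k$-family population* at time $t$ is a finite list of paths $x^i$ of length $t$, with *shares* $a_i>0$. It is partitioned into $k$ families, each of total share $1/k$. The *mass* of particle $i$ is $m_i:=a_iw_t(x^i)$, and the total mass is $W:=\sum_i m_i$. There are three *conservative operations*.

- A *split* replaces a particle by several copies in the same family, which divide its share.
- An *exchange* transfers a random amount of share, with conditional mean zero, between two members of one family. Shares remain nonnegative, and a particle with zero share is deleted.
- An *extension* extends all paths independently using $q_{t+1}$, keeping their shares.

**Theorem 3.2.** Start with $k$ empty paths, one in each family. Perform $T$ extensions, each preceded by an almost surely finite number of splits and exchanges. These may depend on the entire history of all families. Finally, draw one member of each family independently, with probabilities $ka_i$. Then the drawn paths have law $q^{\otimes k}$, and the final total mass satisfies $W\preceq\hat Z_k^{\rm IW}$.

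The reason is that the product of the $k$ family distributions is a martingale, even though the families interact.

Some form of conservation is necessary. If $w_T\equiv1$, then a single sample has zero gap, and the estimate of any weighted particle method is its total share. Thus an unbiased method that resamples without seeing $w_T$, and is never worse than a single sample, must end with total share exactly one.

We next balance the masses using conservative operations. Simply merging two light particles does not work: a path with a large weight and a tiny share could inherit a large share, which creates an enormous mass. We therefore allow the path with the larger weight to at most double its share.

**Algorithm outline ($\mathrm{Resample}_n$).** The input is an integer $n\ge2$ and a population with at most $k+8n$ particles.

1. Split each particle $i$ into $\lceil 2nm_i/W\rceil$ copies with equal shares.
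2. While there are more than $k+8n$ particles:
   - Choose two members $i,j$ of one family with $m_i+m_j\le W/(4n)$, where $W$ is the current total mass. Label them so that $w_t(x^i)\ge w_t(x^j)$, and let $s:=\min\{a_i,a_j\}$.
   - With probability $a_i/(a_i+s)$, transfer share $s$ from $j$ to $i$. Otherwise, transfer all of $a_i$ from $i$ to $j$.

The transfer has mean zero, so it is an exchange. A suitable pair always exists, because more than $k+8n$ particles in $k$ families contain at least $4n$ disjoint pairs within families.

**Lemma 3.3.** $\mathrm{Resample}_n$ makes at most $4n$ exchanges in expectation. Let $W$ and $W'$ be the initial and final total masses. Let $\mu_i$ be the masses after step 1, and let $\mu_i'$ be the final masses of the same particles, with zero for a deleted particle. Then $W'\ge W/2$ and $\max_i\mu_i'\le W'/n$. Moreover, for $i\ne j$,
$$
\mathbb E\mu_i'=\mu_i,\qquad \mathbb E[\mu_i'\mu_j']\le\mu_i\mu_j,\qquad \mathbb E[\mu_i'^2]\le\frac{\mu_iW}{n-1}.
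$$

The *conservative filter* $\mathsf F_{k,n,\theta}$ starts with $k$ empty paths, one in each family, and runs for $T$ rounds. In each round it calls $\mathrm{Resample}_n$ if $\sum_i m_i^2>\theta W^2$, and then performs an extension. It outputs the final total mass.

**Theorem 3.4.** For $N\ge2$, the output $\hat Z_N^{\rm C}$ of $\mathsf F_{N,N,0}$ has the following properties.

1. **Domination:** On every model, $\hat Z_N^{\rm C}\preceq\hat Z_N^{\rm IW}$.
2. **Second moment:** On every model, $\mathbb E(\hat Z_N^{\rm C})^2\le(1-1/N)^{-T}\,\mathbb E(\hat Z_N^{\rm PF})^2$.
3. **Tightness:** On every $\kappa$-regular model,
$$
\mathbb E\big(\hat Z_N^{\rm C}/Z\big)^2\le\Big(1+\frac{\kappa^3}{N-1}\Big)^T,\qquad \operatorname{gap}(\hat Z_N^{\rm C})\le \kappa^3\big(1+\ln(2\kappa^3)\big)\frac{T}{N-1}.
$$
4. **Computation:** Each round extends at most $9N$ paths and uses $O(N\log N)$ further arithmetic operations in expectation.

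## 4 A Monotone Particle Objective

Theorem 3.4 compares a filter with importance sampling, but it does not compare filters of different sizes. In this section we obtain such a comparison by recursion. The proofs are in Appendix B.

Running $\mathsf F_{k,n,\theta}$ on a model $\mathcal M$ defines a new sequential model $\mathsf F_{k,n,\theta}(\mathcal M)$. Its $t$-th variable is the population after $t$ rounds, its proposal performs one round, and its weight is the total mass. By Theorem 3.2 it has the same normalizing constant $Z$. We can therefore run a conservative filter on this new model.

**Algorithm outline (monotone filter).** For $j\ge1$ set
$$
n_j:=2^{j^2},\qquad k_j:=2^{j+5}n_j,\qquad \theta_j:=2^j/n_j,\qquad K_j:=k_1\cdots k_j,
$$
and let $K_0:=1$.

- Let $\mathcal M_0$ be the given model and let $\mathcal M_j:=\mathsf F_{k_j,n_j,\theta_j}(\mathcal M_{j-1})$. Write $Y_j$ for the final weight of one path of $\mathcal M_j$.
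- Given $N\ge1$, find $j$ with $K_j\le N<K_{j+1}$.
- Return the average $\hat Z_N^\star$ of $\lceil N/K_j\rceil$ independent copies of $Y_j$.

Monotonicity follows from Theorem 3.2. To bound the gap, we show that each level reduces the rate at which variance accumulates. A round that resamples can add much more variance than a typical round, so we measure the rate in an amortized way.

**Definition 4.1 (Stability).** A model is *$(b,\lambda)$-stable* if there are functions $d_t(x_{1:t})$ with $0\le d_t\le b\,v_t^2$ and
$$
\mathbb E_q\big[v_{t+1}^2+d_{t+1}\mid x_{1:t}\big]\le(1+\lambda)v_t^2+d_t\qquad\text{for all }t<T.
$$

**Lemma 4.2.** Let $\mathcal M$ be $(b,\lambda)$-stable, with every $h_t$ taking values in $[1/\kappa,\kappa]$. Then $\mathcal M':=\mathsf F_{k,n,\theta}(\mathcal M)$ satisfies the same bounds on $h_t$, and the following hold.

1. If $\theta\ge4\kappa^4(1+b)/n$, then $\mathcal M'$ is $(1+2b,\ 2\kappa^4\theta\lambda)$-stable.
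2. If $b=0$, then for every $\theta$ the model $\mathcal M'$ is $(0,\lambda')$-stable, where $1+\lambda'=(1+\kappa^2)(1+\lambda)$.

The first part gives the improvement. The second controls the first $O(\log 2\kappa)$ levels, whose thresholds may be too small for the given model. This is why the algorithm does not need to know $\kappa$. Our main result follows.

**Theorem 4.3.** There is an absolute constant $C$ such that the following hold for every $N\ge1$.

1. **Monotonicity:** On every model, $\hat Z_{N+1}^\star\preceq\hat Z_N^\star$.
2. **Domination:** On every model, $\hat Z_N^\star\preceq\hat Z_N^{\rm IW}$.
3. **Tightness:** On every $\kappa$-regular model,
$$
\operatorname{gap}(\hat Z_N^\star)\le\varepsilon:=\frac TN\exp\Big(C\ln^3(2\kappa)+C\ln^{2/3}\min\{N,T\}\Big).
$$
If $\varepsilon\le1$, then also $\operatorname{Var}(\hat Z_N^\star/Z)\le\varepsilon$.
4. **Computation:** Each time step extends at most $3N$ paths of the given model and uses $O(N\log 2N)$ further arithmetic operations in expectation.

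**Remark 4.4.** Parts 1 and 2 hold for any parameter schedule. If $T\ge2$ is known, one may use the single level $\mathsf F_{T,T,0}$: return $\hat Z_N^{\rm IW}$ for $N<T$, and the average of $\lceil N/T\rceil$ copies of $\hat Z_T^{\rm C}$ otherwise. This family is monotone, dominates IWAE and uses $O(N)$ particles. By Theorem 3.4 and Claim B.2, its gap is $O_\kappa(T/N)$ for all $N\ge T$.

**Remark 4.5.** The gap also controls sampling error. Let $\pi\propto w_Tq$ be the posterior, and let $\hat\pi$ be the law of a final path drawn in proportion to its mass (level by level, for the monotone filter). By Theorem 3.2, reweighting the run by $\hat Z/Z$ turns the law of this path into $\pi$. Data processing then gives $\mathrm{KL}(\hat\pi\,\|\,\pi)\le\operatorname{gap}(\hat Z)$, as for the standard filter (Naesseth et al., 2018).

## 5 Comparison with Existing Objectives

The proofs for this section are in Appendix C.

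**The standard filter.** The known failure of sharpness shows that one particle can be better than several. It does not tell us what happens between larger particle counts. We show that there is no constraint at all.

**Theorem 5.1.** For all $c_1,\dots,c_K\in[0,1]$ and $\delta>0$, there are a finite hidden Markov model, with the prior as the proposal, and an arbitrarily large $\Lambda$, such that
$$
\big|\operatorname{gap}(\hat Z_N^{\rm PF})/\Lambda-c_N\big|\le\delta\qquad\text{for all }N\in[K].
$$
This remains true if multinomial resampling is replaced, at every step, by any unbiased scheme producing $N$ equally weighted particles.

In the construction, the surviving paths carry a record of the population size, and the last weight depends on that record.

**Combining the two estimators.** The average of independent copies of $\hat Z_N^{\rm IW}$ and $\hat Z_N^{\rm PF}$ has an objective within $\ln2$ of the better one. However, it is not sharp, and it retains a quarter of the variance of $\hat Z_N^{\rm IW}$, which can be exponential in $T$.

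**Optimality of the rate.** Consider any filter that alternates unbiased resampling with the independent extension of at most $N$ weighted paths. Both of our algorithms have this form, with $O(N)$ paths.

**Claim 5.2.** There is a $2$-regular model on which every such filter has gap at least $T/(12N)$, and $\operatorname{gap}(\hat Z_N^{\rm IW})\ge T/15-\ln N$.

## 6 Discussion

Resampling can be performed so that it never loosens the importance weighted bound, while keeping the dependence on the horizon that motivates particle filters. Applying it recursively also restores monotonicity in the number of particles.

We do not know whether the subpolynomial factor in Theorem 4.3 is necessary for a single monotone family covering all $N$ and $T$. Our parameter schedule is chosen for the asymptotic analysis and is not intended for small $N$. Finally, our results concern the value of the objective. Its gradient involves discrete resampling decisions, as does that of the standard filter, and we do not analyze its estimation.

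## A Missing Details from Section 3

**Proof of Theorem 3.2.** For each family $f$, let $\nu_f:=k\sum_{i\in f}a_i\delta_{x^i}$, which is a probability measure. Fix a bounded measurable function $\psi$ of $k$ complete paths. Let $\psi_t$ be its conditional expectation under $q^{\otimes k}$ given the first $t$ steps of each path. For a population at time $t$, define
$$
\Psi:=\int\psi_t\,d(\nu_1\otimes\cdots\otimes\nu_k).
$$

A split does not change $\Psi$. An exchange changes one factor $\nu_f$ by a measure with conditional mean zero, and $\Psi$ is linear in that factor. For an extension, expand $\Psi$ as a sum over choices of one particle from each family. Each term involves $k$ distinct particles, which are extended independently, so the conditional mean of $\psi_{t+1}$ in that term is $\psi_t$.

Thus $\Psi$ is a bounded martingale along the operations, and it stops almost surely. Its final mean equals its initial value $\mathbb E_{q^{\otimes k}}\psi$. This proves that the drawn paths $X^1,\dots,X^k$ have law $q^{\otimes k}$. Consequently,
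$$
W=\mathbb E\Big[\frac1k\sum_{f=1}^k w_T(X^f)\ \Big|\ \text{final population}\Big]\preceq\hat Z_k^{\rm IW}.\qquad\blacksquare
$$

We can start the same martingale from an intermediate population and apply it to truncations of $\frac1k\sum_f w_T(X^f)$. Monotone convergence gives
$$
\mathbb E[\text{final total mass}\mid\text{history so far}]=V:=\sum_i a_iv_t(x^i)=\sum_i m_ih_t(x^i).\tag{1}
$$

**Proof of Lemma 3.3.** Step 1 adds $\sum_i(\lceil2nm_i/W\rceil-1)<2n$ particles, so step 2 makes fewer than $2n$ deletions. If $a_i\le a_j$, an exchange deletes $i$ with probability $1/2$. If $a_i>a_j$, both outcomes delete a particle. Hence the expected number of exchanges is at most $4n$.

Since $w_t(x^i)\ge w_t(x^j)$, the total mass can decrease only when $i$ is deleted. It then decreases by at most $m_i$, which is at most a $1/(4n)$ fraction of the total. Therefore every intermediate total mass $\widetilde W$, including the initial one, satisfies
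$$
W'\ge\Big(1-\frac1{4n}\Big)^{2n}\widetilde W\ge\frac{\widetilde W}2.
$$

After step 1, all masses are at most $W/(2n)\le W'/n$. An exchange raises $m_i$ to at most $2m_i$, or raises $m_j$ to at most $m_i+m_j$. If the total mass before the exchange is $\widetilde W$, both bounds are at most $\widetilde W/(2n)\le W'/n$. This proves $\max_i\mu_i'\le W'/n$.

During step 2 the paths are fixed, so each mass is a bounded martingale. The product of two distinct masses is a supermartingale. Indeed, if an exchange changes both, their increments have mean zero and opposite signs. If it changes at most one, the conditional mean of the product is unchanged. This gives the first two moment bounds.

Finally, $\mu_i'\le W'/n$ implies $(n-1)\mu_i'\le\sum_{j\ne i}\mu_j'$. Multiplying by $\mu_i'$ and taking expectations gives $(n-1)\mathbb E\mu_i'^2\le\mu_iW$. $\blacksquare$

For a population, write $\gamma(u):=\sum_i m_iu(x^i)$. Splitting does not change $\gamma$. Lemma 3.3 therefore implies that, for all nonnegative functions $u,u',z$,
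$$
\mathbb E\Big[\sum_{i\ne j}\mu_i'\mu_j'\,u(x^i)u'(x^j)+\sum_i\mu_i'^2z(x^i)\Big]\le\gamma(u)\gamma(u')+\frac{\gamma(1)\gamma(z)}{n-1}.\tag{2}
$$

We also use the following inequality, valid for $0<\ell\le1$ and $y\ge\ell$:
$$
y-1-\ln y=(y-1)^2\int_0^1\frac{s\,ds}{1-s+sy}\le\big(1+\ln(1/\ell)\big)(y-1)^2.\tag{3}
$$
It holds because the integrand is at most $\min\{1/(1-s),1/\ell\}$.

**Proof of Theorem 3.4.**

**Domination:** This is Theorem 3.2 with $k=N$.

**Second moment:** Let $\gamma_t$ correspond to the population after $t$ rounds, and let $\mathbb E_t$ condition on those rounds. Write $g=g_{t+1}$ and $Pu(x):=\int u(x,x')\,q_{t+1}(dx'\mid x)$. Distinct particles are extended independently, so (2) gives, for $u,u'\ge0$,
$$
\mathbb E_t[\gamma_{t+1}(u)\gamma_{t+1}(u')]\le\gamma_t(P(gu))\,\gamma_t(P(gu'))+\frac{\gamma_t(1)\,\gamma_t(P(g^2uu'))}{N-1}.\tag{4}
$$

For the standard filter, let $\tilde\gamma_0:=\gamma_0$ and $\tilde\gamma_{t+1}(u):=\tilde\gamma_t(1)\cdot\frac1N\sum_i(gu)(x^i)$, where the $x^i$ are its paths just after extension $t+1$. Then $\tilde\gamma_T(1)=\hat Z_N^{\rm PF}$. Given $\tilde\gamma_t$, these paths are independent draws from $\tilde\gamma_t/\tilde\gamma_t(1)$, each extended by $q_{t+1}$. Hence
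$$
\mathbb E_t[\tilde\gamma_{t+1}(u)\tilde\gamma_{t+1}(u')]=\Big(1-\frac1N\Big)\left[\tilde\gamma_t(P(gu))\,\tilde\gamma_t(P(gu'))+\frac{\tilde\gamma_t(1)\,\tilde\gamma_t(P(g^2uu'))}{N-1}\right].
$$
All functions on the right-hand sides are nonnegative. Induction on $t$, simultaneously for all $u,u'\ge0$, gives
$$
\mathbb E[\gamma_t(u)\gamma_t(u')]\le(1-1/N)^{-t}\,\mathbb E[\tilde\gamma_t(u)\tilde\gamma_t(u')].
$$
Taking $t=T$ and $u=u'=1$ proves the claim.

**Tightness:** By (1), $V_t:=\gamma_t(h_t)$ is a martingale from $Z$ to $\hat Z_N^{\rm C}$. We have $P(gh_{t+1})=h_t$, $P(g^2h_{t+1}^2)\le\kappa^2h_t$ and $\gamma_t(1)\le\kappa V_t$. Substituting these in (4) gives
$$
\mathbb E_t(V_{t+1}/V_t)^2\le1+\frac{\kappa^3}{N-1},
$$
which proves the first bound.

By Lemma 3.3, $\gamma_{t+1}(1)\ge\gamma_t(1)/(2\kappa)$, so $V_{t+1}/V_t\ge1/(2\kappa^3)$. Apply (3) to this ratio, which has conditional mean one, and sum over $t$. This proves the second bound.

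**Computation:** At most $k+8n=9N$ particles are extended. To find pairs, keep each family in a heap ordered by mass. Keep the families in another heap, ordered by the sum of their two smallest masses. Each exchange then takes $O(\log N)$ operations. $\blacksquare$

## B Missing Details from Section 4

**Proof of Lemma 4.2.** By (1), the value of a population in $\mathcal M'$ is $V$. The ratio $V/W$ is a weighted average of values of $h_t$, so it lies in $[1/\kappa,\kappa]$. Below, $v_i$ and $d_i$ denote $v_t(x^i)$ and $d_t(x^i)$.

**First part:** Define $D:=\sum_i a_i^2(v_i^2+2d_i)$. Then $0\le D\le(1+2b)V^2$, and
$$
U:=V^2+D=\sum_{i\ne j}a_ia_jv_iv_j+2\sum_i a_i^2(v_i^2+d_i).
$$
We must show that one round increases the mean of $U$ by at most $2\kappa^4\theta\lambda V^2$.

An extension preserves the mean of the first sum, by independence. By stability, it increases the mean of the second term by at most $2\lambda\sum_i a_i^2v_i^2\le2\lambda\kappa^2\sum_i m_i^2$. If the round does not resample, this is at most $2\lambda\kappa^2\theta W^2\le2\kappa^4\theta\lambda V^2$, as required.

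Suppose that the round resamples. Given the resampled population, the mean of $U$ after the extension is at most
$$
\sum_{i\ne j}\mu_i'\mu_j'\,h_t(x^i)h_t(x^j)+2(1+b+\lambda)\kappa^2\sum_i\mu_i'^2.
$$
By (2) and $n-1\ge n/2$, the expectation of this expression is at most
$$
V^2+\frac{4(1+b)\kappa^2W^2}{n}+\frac{4\lambda\kappa^2W^2}{n}.
$$
Since resampling was triggered,
$$
D\ge\kappa^{-2}\sum_i m_i^2>\kappa^{-2}\theta W^2\ge\frac{4(1+b)\kappa^2W^2}{n}.
$$
So the middle term is at most $D$. The last term is at most $4\lambda\kappa^4V^2/n\le\theta\lambda V^2$. This proves the first part.

**Second part:** By (2), after resampling the mean of $V^2$ is at most $V^2+\gamma(1)\gamma(h_t^2)\le(1+\kappa^2)V^2$. An extension increases it by at most $\lambda\sum_i a_i^2v_i^2\le\lambda V^2$, where these quantities refer to the population being extended. $\blacksquare$

The next two claims convert stability into bounds on the gap. We write $\ln_+y:=\max\{0,\ln y\}$.

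**Claim B.1.** Suppose that a model is $(b,\lambda)$-stable with $\lambda>0$, and that $v_{t+1}\ge\ell v_t$ always holds, for some $\ell\in(0,1]$. Then $Y:=w_T/Z$ satisfies
$$
\mathbb EY^2\le(1+b)e^{\lambda T},\qquad \mathbb E\ln_+(1/Y)\le32(1+b)(1+\lambda T)\ln(2/\ell).
$$

**Proof.** The process $(1+\lambda)^{-t}(v_t^2+d_t)$ is a nonnegative supermartingale, which gives the first bound. If $\lambda\ge1$, the second bound follows from $Y\ge\ell^T$.

Otherwise, let $L:=\lceil1/\lambda\rceil$, so that $(1+\lambda)^L\le e^2<8$. Extend $v_t$ and $d_t$ as constants beyond time $T$. Divide time into epochs. An epoch ends when the value first falls below half its value at the start of the epoch, or after $L$ steps, whichever comes first.

Let $\rho$ be the ratio of the final and initial values in an epoch. We always have $\rho\ge\ell/2$. Conditionally on the past, optional stopping gives $\mathbb E\rho=1$ and $\mathbb E\rho^2\le8(1+b)$. By the Paley–Zygmund inequality, $\rho\ge1/2$ with conditional probability at least $1/(32(1+b))$. On this event the epoch has length $L$.

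At most $\lceil T/L\rceil\le1+\lambda T$ such epochs are needed to reach time $T$. The expected total number of epochs needed is therefore at most $32(1+b)(1+\lambda T)$. Each contributes at most $\ln(2/\ell)$ to $\ln(1/Y)$. $\blacksquare$

**Claim B.2.** Let $Y>0$ satisfy $\mathbb EY=1$, $\mathbb EY^2\le B$ and $\mathbb E\ln_+(1/Y)\le G$. The average $\bar Y$ of $R$ independent copies of $Y$ satisfies $\mathbb E\ln(1/\bar Y)\le B(2+16G)/R$. One may always take $G=1+\mathbb E\ln(1/Y)$.

**Proof.** We bound $\mathbb E[\bar Y-1-\ln\bar Y]$. By (3), the event $\bar Y\ge1/2$ contributes at most $2\operatorname{Var}\bar Y\le2B/R$.

On the complementary event, the integrand is at most $\ln(1/\bar Y)\le\frac1R\sum_r\ln_+(1/Y^{(r)})$. For each $r$, this event implies $\sum_{s\ne r}Y^{(s)}<R/2$, which is independent of $Y^{(r)}$. The latter event has probability at most $16B/R$. For $R\ge4$ this follows from Chebyshev's inequality, and for $R<4$ it is trivial. So the complementary event contributes at most $16BG/R$.

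The last assertion follows from $\mathbb E\ln_+Y\le\mathbb EY=1$. $\blacksquare$

**Proof of Theorem 4.3.** Let $j$ satisfy $K_j\le N<K_{j+1}$. Applying Theorem 3.2 to $\mathcal M_i$ shows that, for every $i$,
$$
Y_{i+1}\preceq\text{the average of }k_{i+1}\text{ independent copies of }Y_i.\tag{5}
$$

**Monotonicity:** If $N+1<K_{j+1}$, then $\hat Z_{N+1}^\star$ averages at least as many copies of $Y_j$ as $\hat Z_N^\star$ does. If $N+1=K_{j+1}$, then $\hat Z_{N+1}^\star=Y_{j+1}$. The claim then follows from (5), because $\lceil N/K_j\rceil\le k_{j+1}$.

**Domination:** Repeated use of (5) shows that, for every $i\le j$,
$$
\hat Z_N^\star\preceq\text{the average of }\lceil N/K_i\rceil\text{ independent copies of }Y_i.\tag{6}
$$
For $i=0$ the right-hand side is $\hat Z_N^{\rm IW}$.

**Tightness:** All implicit constants below are absolute. Let $j_0:=\lceil\log_2(4\kappa^4)\rceil$, and note that $\log_2K_i=\Theta(i^3)$.

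We first bound the stability parameters $(b_i,\lambda_i)$ of $\mathcal M_i$. In $\mathcal M_0$, the ratio $v_{t+1}/v_t$ has conditional mean one and is at most $\kappa^3$. So we may take $b_0=0$ and $1+\lambda_0=\kappa^3$. For $i\le j_0$, the second part of Lemma 4.2 gives $b_i=0$ and $1+\lambda_i=\kappa^3(1+\kappa^2)^i$. In particular, $\lambda_iK_i\le2^{O(j_0^3)}$ for these $i$.

For $i>j_0$, we use the first part of the lemma, with $1+b_i=2^{i-j_0}$. Its hypothesis holds because
$$
4\kappa^4(1+b_{i-1})\le2^{j_0}\cdot2^{i-1-j_0}\le\theta_in_i.
$$
It gives
$$
\lambda_iK_i=2\kappa^4\theta_ik_i\cdot\lambda_{i-1}K_{i-1}\le2^{3i+5}\lambda_{i-1}K_{i-1}.
$$
Hence there is an absolute constant $C_0\ge1$ such that, for every $i\ge0$,
$$
\mathcal M_i\text{ is }(2^i,\ A_i/K_i)\text{-stable},\qquad\text{where } A_i:=2^{C_0(j_0^3+i^2)}.
$$

By Lemma 3.3 and induction on $i$, the one-step weight ratio in $\mathcal M_i$ is at least $2^{-i}/\kappa$. The one-step value ratio is therefore at least $2^{-i}\kappa^{-3}$. Claim B.1 now gives
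$$
\mathbb E(Y_i/Z)^2\le2^{i+1}e^{A_iT/K_i},\qquad \mathbb E\ln_+(Z/Y_i)\le2^{O(i+j_0)}\Big(1+\frac{A_iT}{K_i}\Big).\tag{7}
$$

Let $r$ be the least index with $K_r\ge A_rT$. Then $1\le r=O(j_0+\ln^{1/3}T)$. By minimality, $K_r=k_rK_{r-1}\le k_rA_rT$. There are two cases.

*Case $j<r$.* Here
$$
1<\frac{A_jT}{K_j}\le A_jk_{j+1}\frac TN\le2^{O(j_0^3+j^2)}\frac TN.\tag{8}
$$
By (7), $\operatorname{gap}(\hat Z_N^\star)\le\operatorname{gap}(Y_j)\le2^{O(j_0^3+j^2)}T/N$.

*Case $j\ge r$.* For $i=r$, both quantities in (7) are at most $2^{O(r+j_0)}$. Apply (6) with $i=r$, and then Claim B.2. The gap and the relative variance of $\hat Z_N^\star$ are both at most
$$
2^{O(r+j_0)}\frac{K_r}N\le2^{O(j_0^3+r^2)}\frac TN.
$$

Since $j=O(\ln^{1/3}N)$, we have $\min\{j,r\}=O(j_0+\ln^{1/3}\min\{N,T\})$. Together with $j_0=O(\ln2\kappa)$, this proves the bound on the gap in both cases. For sufficiently large $C$, (8) shows that $\varepsilon>1$ in the first case. Thus $\varepsilon\le1$ places us in the second case, which gives the bound on the variance.

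**Computation:** One step of $\mathcal M_j$ extends at most
$$
\prod_{i\le j}(k_i+8n_i)=K_j\prod_{i\le j}(1+2^{-i-2})\le e^{1/4}K_j
$$
paths of $\mathcal M_0$. Since $\lceil N/K_j\rceil K_j\le2N$, the total is at most $2e^{1/4}N<3N$. The same calculation shows that at most $3N/K_i$ paths of $\mathcal M_i$ are extended, so there are $O(N)$ particles over all levels. The heap implementation from Theorem 3.4 gives the stated running time. $\blacksquare$

## C Missing Details from Section 5

**Proof of Theorem 5.1.** Let $T=S+1$, and let the proposal draw independent uniform bits. For $t\le S$, set $g_t:=\eta^{1-x_t}$, where $\eta\in(0,1)$. Let $J(x)\in\{0,\dots,K\}$ be the index $J$ for which $1-2^{-J}$ is nearest to $\frac1S\sum_{t\le S}x_t$, with ties broken arbitrarily. Set $c_0:=0$ and
$$
g_T:=\exp(-\Lambda c_{J(x)}).
$$
Each $g_t$ lies in $(0,1]$ and depends only on the time, the current bit and the running sum. These weights are therefore likelihoods of binary observations in a finite hidden Markov model.

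Run the filter with $N\le K$ particles. Let $B_t$ indicate that at least one particle draws a one at step $t$. The $B_t$ are independent Bernoulli variables with mean $1-2^{-N}$. If $B_t=0$, every particle drew zero. If $B_t=1$, the expected number of offspring of the particles that drew zero is at most $N^2\eta$. Hence, with probability at least $1-SK^2\eta$, every particle entering the last step has history $(B_1,\dots,B_S)$.

Choose $S$ large, using the law of large numbers, and then choose $\eta$ small. For every $N\le K$, all final particles then have $J=N$ with probability at least $1-\delta/2$. These choices do not depend on $\Lambda$.

On this event the logarithm of the last factor of $\hat Z_N^{\rm PF}$ is $-\Lambda c_N$, and it always lies in $[-\Lambda,0]$. The product of the other factors lies in $[\eta^S,1]$. The all-zero history has $J=0$, so $(\eta/2)^S\le Z\le1$. Therefore
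$$
\big|\operatorname{gap}(\hat Z_N^{\rm PF})-\Lambda c_N\big|\le\frac{\delta\Lambda}2+S\ln\frac2\eta.
$$
Every sufficiently large $\Lambda$ satisfies the claim. $\blacksquare$

**Proof of Claim 5.2.** Let the $g_t$ be independent and uniform on $\{1/2,3/2\}$. Then $Z=1$ and $h_t=1$, so the model is $2$-regular.

By Jensen's inequality, unbiased resampling cannot increase $\mathbb E\ln W$. An extension multiplies $W$ by $1+y$, where $|y|\le1/2$. Conditionally on the population being extended,
$$
\mathbb Ey=0,\qquad \mathbb Ey^2=\frac14\sum_i\Big(\frac{m_i}W\Big)^2\ge\frac1{4N}.
$$
Since $\ln(1+y)\le y-y^2/3$ for $|y|\le1/2$, each round adds at least $1/(12N)$ to the gap.

For importance sampling, Jensen's inequality and subadditivity of the square root give
$$
\mathbb E\ln\hat Z_N^{\rm IW}\le2\ln\mathbb E\sqrt{\hat Z_N^{\rm IW}}\le2\ln\Big(\sqrt N\,\big(\mathbb E\sqrt{g_1}\big)^T\Big)=\ln N+T\ln\frac{2+\sqrt3}4\le\ln N-\frac T{15}.\qquad\blacksquare
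$$
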